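# Multi-agent assignment beyond multipliers: a sharp threshold and a tower of bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication $N$ agents with arbitrary independent dynamics need to meet a fraction $\alpha$ of the coverage requirements that a centralized controller can meet. Up to $\alpha=1-(1-1/N)^N$, local policies suffice. For every larger $\alpha<1$, the worst-case number of bits per step is a tower of exponentials of height $T_0+O(\log^*T_0)$, where $T_0$ is the rollout length. The lower bound holds for two agents and one zone, and for any broadcast signal, even one computed with knowledge of all states. The upper bound is attained almost surely by a state augmented gossip protocol whose message size depends neither on the number of agents nor on their state and action spaces.

**Keywords:** Constrained reinforcement learning, multi-agent assignment, communication complexity.

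## 1. Introduction

Constrained reinforcement learning specifies a task through thresholds on several long-run rewards. For some specifications no fixed weighting of the rewards induces a feasible policy. State augmentation overcomes this by feeding the evolving Lagrange multipliers to the policy (Calvo-Fullana et al., 2024).

Agorio et al. (2024) used these multipliers to coordinate a team that must cover $M$ zones for prescribed fractions of time. Each agent sees only its own state, and the team gossips one occupancy bit per zone. Their guarantee, like its extension to random graphs (Agorio et al., 2025), assumes that an agent can remain in a zone indefinitely. Amaya-Corredor et al. (2026) treat general independent dynamics, but with rewards that add across agents, which excludes coverage. If agents can be forced out of the zones, each has reason to react to what happens to the others. How much is then lost by sharing only multipliers, and what must be shared to recover the loss?

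We answer both questions for independent dynamics. Let $\rho_N=1-(1-1/N)^N$, which decreases from $\rho_2=3/4$ to $1-1/e$. Local policies achieve a fraction $\rho_N$ of any centrally feasible requirements, as follows from the correlation gap (Agrawal et al., 2012). Our contribution is what happens above this fraction. To exceed it by any constant, the team may have to broadcast a constant fraction of an agent's state, even when the rollout is only about as long as the iterated logarithm of the state's length. The worst-case rate is therefore a tower with one level per time step. Conversely, a tower of essentially the same height brings any number of heterogeneous agents arbitrarily close to centralized performance, using only the Boolean OR gossip of Agorio et al. (2024).

The closest results we know concern static problems. Prices of $\tilde O(M)$ bits coordinate separable convex programs with $M$ coupling constraints (Cummings et al., 2016), whereas combinatorial allocation requires exponential communication (Nisan and Segal, 2006). The ratio $\rho_N$ is a known barrier for maximum coverage (Feige, 1998; McGregor and Vu, 2019). There an agent can list its available sets in $2^M$ bits, so such bounds stop at one exponential. For decentralized Markov decision processes (MDPs), Goldman and Zilberstein (2004) classify the computational complexity of control with communication. Tensor decompositions of multi-agent value functions are used by Mahajan et al. (2021) and Wang et al. (2026). As a by-product, we find the tower height of the rank that such decompositions need.

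Our lower bound builds the iterated hashing of interactive authentication (Gemmell and Naor, 1993; Naor et al., 2008) into the dynamics, and ends with a partition system of Feige (1998). Our upper bound combines sparse approximation of distributions (Lipton et al., 2003) with Poisson approximation (Le Cam, 1960). Its key step shows that expectations of functions of a gossip outcome are approximately closed under the Bellman operator, uniformly in $N$.

## 2. Problem formulation

Consider $N$ agents with finite state and action sets $\mathcal S$ and $\mathcal A$. Their initial states are independent. Given the joint state $S_t$ and joint action $A_t$, they move independently according to kernels $\mathbb P_n(\cdot\mid S_{tn},A_{tn})$. The zones $\mathcal S_1,\dots,\mathcal S_M\subseteq\mathcal S$, which may overlap, define the rewards

$$r_m(S_t)=\max_{n}\mathbf 1[S_{tn}\in\mathcal S_m].$$

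Time is divided into rollouts of $T_0$ steps. A *centralized* policy observes the whole joint history. Our only assumption on the thresholds $c\in[0,1]^M$ is that such a policy can meet them.

**Assumption 1 (Centralized feasibility).** From every joint state that can occur at the start of a rollout, some centralized policy satisfies $\frac1{T_0}\mathbb E\sum_{t=0}^{T_0-1}r(S_t)\ge c$.

For instance, suppose a stationary centralized policy has long-run coverage $\bar c$, and its expected $T_0$-step averages are within $e$ of $\bar c$ from every state. Then any $c\le\bar c-e\mathbf 1$ qualifies.

**Example 1.** Drones monitor $M$ sites, are blown off course at random, and must leave to recharge. A centralized controller can send a replacement as soon as one drone's battery runs low. Multipliers register the problem only after the site has been left uncovered.

A *protocol* uses a random seed $\zeta$, independent of the noise in the dynamics. At time $t$ it broadcasts a discrete signal $Z_t$, which may be any function of $\zeta,S_0,\dots,S_t$. Agent $n$ then acts as a function of $\zeta$, its own states up to time $t$, and $Z_0,\dots,Z_t$. The *rate* of the protocol is

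$$\limsup_{T\to\infty}\tfrac1T\,\mathsf H(Z_0,\dots,Z_{T-1}\mid\zeta),$$

where $\mathsf H$ is entropy in bits. This covers price signals as well as message passing over any network, by letting $Z_t$ record all messages. A protocol *meets* $c'$ if $\liminf_T\frac1T\mathbb E\sum_{t<T}r(S_t)\ge c'$ componentwise.

A *gossip protocol* is much more restricted. Agents have only private coins, and each bit of $Z_t$ is the OR of bits that they compute locally. On a connected graph, an OR is obtained in diameter-many exchanges between neighbors (Agorio et al., 2024). We let these exchanges finish before the agents act. Section 7 explains why this is necessary.

We write $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and $\log^*x=\min\{j:\operatorname{tow}(j)\ge x\}$. Logarithms are in base 2.

## 3. State augmented Markov decision process

Let $\hat r^k$ be the average reward vector in rollout $k$. Gossiping $M$ bits per step gives it to every agent. For thresholds $c'\in\mathbb R^M$ and any step size $\eta>0$, all agents can thus run the same dual update

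$$\lambda^{k+1}=\big[\lambda^k+\eta(c'-\hat r^k)\big]_+,\qquad\lambda^0=0.\tag{1}$$

We use the following form of the approachability argument of Blackwell (1956).

**Lemma 1.** *If $\mathbb E[(\lambda^k)^\top(\hat r^k-c')]\ge0$ for all $k$, then $\liminf_T\frac1T\sum_{t<T}r(S_t)\ge c'$ almost surely.*

A *local* policy depends only on time and the agent's own state. The next proposition records the baseline that such policies provide. Both statements are proved in the Appendix.

**Proposition 2.** *Under Assumption 1, local policies meet $\rho_Nc$ with no communication. Suppose also that the agents restart independently from their initial laws at every rollout. Then running (1) with $c'=\rho_Nc$, and using in rollout $k$ local policies that maximize the expected value of $(\lambda^k)^\top\hat r^k$, meets $\rho_Nc$ almost surely.*

To go further, the team must compete with the centralized maximizer of the Lagrangian. Call a pair $j=(m,t)$ with $0\le t<T_0$ a *target*. It is *covered* if zone $m$ is occupied at step $t$ of the rollout. There are $D=MT_0$ targets, and we give them weights

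$$\omega_{(m,t)}=\frac{\lambda_m}{T_0\|\lambda\|_1},\tag{2}$$

taking uniform weights if $\lambda=0$. Let $V^\star(s)$ be the largest expected weight that a centralized policy covers from the joint state $s$. The construction that follows uses only that the weights are nonnegative and sum to at most one.

## 4. Offline training

We assume that each agent knows its own kernel, so training is a planning computation. An agent needs neither the kernels of the others nor their number.

A *report law* on a finite alphabet $\Sigma$ is a vector $x\in\mathbb R_+^\Sigma$ of mass $\|x\|_1\le1$. An agent using it sends symbol $\sigma$ with probability $x_\sigma$, and is silent with the remaining probability. The set $Z\subseteq\Sigma$ of symbols sent can be gossiped with $|\Sigma|$ bits. For $h:2^\Sigma\to[0,1]$ and independent reports, put

$$F_h(x_1,\dots,x_N)=\mathbb E\,h(Z).$$

This function is affine in each $x_n$, so its form survives averaging over independent transitions. The next lemma shows that the form also approximately survives maximization over joint actions.

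**Lemma 3.** *Let $R\ge18$ be an integer, $G=2^{2R^{16}}$, $|\Sigma|\le2^R$, and $h:2^\Sigma\to[0,\bar h]$ with $\bar h\le1$. There are an alphabet $\Sigma'$ with $|\Sigma'|\le2^{2G}$, a function $h':2^{\Sigma'}\to[0,\bar h]$, and two randomized rules, all depending only on $(R,\Sigma,h)$, with the following property.*

*Let each of any number of agents hold a number $u_n\in[0,1]$ and a finite nonempty set $X_n$ of report laws on $\Sigma$ of mass at most $u_n$.*

- *By the first rule, agent $n$ looks at $(u_n,X_n)$ and sends at most one symbol of $\Sigma'$. It sends one with probability at most $2G^6u_n$, and with probability one if $u_n=1$.*
- *By the second rule, it also looks at its own report and at the set $Z'$ of symbols sent, and picks $\hat x_n\in X_n$.*

*If $\sum_nu_n\le R^2$, then*

$$\max_{x_n\in X_n}F_h(x)-\frac1R\ \le\ \mathbb E\,h'(Z')\ \le\ \mathbb E\,F_h(\hat x)+\frac1R.\tag{3}$$

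We apply the lemma backward in time, counting only the targets in a set $\mathcal J$. Let $w_{tn}(s)$ be the largest expected number of targets of $\mathcal J$, at times $t$ or later, that agent $n$ can cover alone from $S_{tn}=s$. For every action $a$,

$$\mathbb E[w_{t+1,n}(S_{t+1,n})\mid s,a]\le w_{tn}(s).\tag{4}$$

Hence $W_t=\sum_nw_{tn}(S_{tn})$ is a supermartingale under every policy.

Fix an integer $R_{T_0}\ge\max(18,M)$ and put $R_t=2^{R_{t+1}^{17}}$. We construct alphabets $\Sigma_t$, functions $h_t$, and report laws $x_{tn}(s)$ such that

$$|\Sigma_t|\le2^{R_t},\qquad\|x_{tn}(s)\|_1\le R_t\,w_{tn}(s).\tag{5}$$

Start with $\Sigma_{T_0}=\emptyset$ and $h_{T_0}=0$. For $t<T_0$, apply Lemma 3 to $(R_{t+1},\Sigma_{t+1},h_{t+1})$, where agent $n$ in state $s$ holds

$$u_n=\min\{1,R_{t+1}w_{tn}(s)\},\qquad X_n=\big\{\mathbb E[x_{t+1,n}(S_{t+1,n})\mid s,a]:a\in\mathcal A\big\}.$$

These laws have mass at most $u_n$ by (4) and (5). The agent reports by the first rule, and attaches to its symbol the set of targets of $\mathcal J$ that it covers at time $t$. This defines $\Sigma_t$ and $x_{tn}(s)$. It then takes an action corresponding to the element of $X_n$ picked by the second rule. Let $h_t$ be the weight of the union of the attached sets, plus $h'$ evaluated on the symbols without their attachments.

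By induction, $h_t$ is at most the weight of the targets at times $t$ or later, so $h_t\le1$. Condition (5) is preserved because $R_t\ge G^7\ge\max(2G+M,\,2G^6R_{t+1})$.

We call this the *core protocol* for $\mathcal J$. Let $U^{\mathcal J}(s)$ be the expected weight in $\mathcal J$ that it covers from $s$, and let $V^{\mathcal J}(s)$ be the centralized optimum. Let $\hat V_t(s)=F_{h_t}(x_{t1}(s_1),\dots,x_{tN}(s_N))$.

**Proposition 4.** *For every team and initial state $s$, with $e=T_0(1+W_0)/R_{T_0}$,*

$$V^{\mathcal J}(s)-e\ \le\ \hat V_0(s)\ \le\ U^{\mathcal J}(s)+e.$$

## 5. Distributed online execution

The error in Proposition 4 grows with $W_0$, which can be of order $N$. However, $W_0$ is large only if some targets are within reach of many agents, and a small random part of the team can take care of those targets.

Fix $\epsilon\in(0,1)$, and set $L=\lceil3/\epsilon\rceil$ and $R_{T_0}=4L^3D^2T_0$. Let $p_{nj}$ be the largest probability with which agent $n$ can cover target $j$ from its state at the start of the rollout.

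> **Algorithm 1** (agent $n$, rollout $k$).
>
> 1. Compute the weights (2) from $\lambda^k$.
> 2. With probability $1/L$, *volunteer* for a uniformly random target. Otherwise join the *core*.
> 3. Gossip $L$ test bits per target. A volunteer for $j$ sets each test bit of $j$ independently with probability $p_{nj}$, and all other contributions are zero. Drop the targets whose $L$ bits all come out as one. Let $\mathcal J$ be the remaining targets.
> 4. During the rollout, a volunteer for $j$ follows a local policy attaining $p_{nj}$. The core agents run the core protocol for $\mathcal J$. All agents gossip the $M$ reward bits.
> 5. Update the multipliers by (1) with $c'=c-\epsilon\mathbf 1$.

Let $U(s)$ be the expected weight covered in one rollout from $s$. Let $\hat V(s)=\mathbb E[\omega(\mathcal J^c)+\hat V_0]$, where $\omega(\mathcal J^c)$ is the dropped weight and $\hat V_0$ refers to the core.

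**Proposition 5.** *For every team and initial state, $V^\star(s)-\epsilon/2\le\hat V(s)\le U(s)+\epsilon/2$.*

We can now state the two main results.

**Theorem 6.** *There is an absolute constant $C_0$ such that, for any number of agents and any finite state and action sets, Algorithm 1 gossips at most*

$$\operatorname{tow}\big(T_0+\log^*(MT_0/\epsilon)+C_0\big)$$

*bits per step. Under Assumption 1, its trajectories satisfy*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}r_m(S_t)\ge c_m-\epsilon\quad\text{almost surely, for all }m.$$

**Theorem 7.** *For $N\ge2$, $M\ge1$ and $\epsilon\in(0,1)$, there is an integer $C=C(N,M,\epsilon)$ with the following property. For all integers $b\ge C$ and $T_0\ge\log^*b+C$, there is an instance satisfying Assumption 1 in which every protocol that meets $(\rho_N+\epsilon)c$ has rate at least*

$$\frac{\epsilon b/2-\log N}{T_0}.$$

*The instance has disjoint zones, independent restarts, and local states of $O(Nb+\log T_0)$ bits. Its thresholds are equal, are at least $1/T_0$, and satisfy $1-(\log^*b+C)/T_0\le\sum_mc_m<1$.*

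To combine them, consider all instances with $N$ agents, $M$ zones and rollout length $T_0$ that satisfy Assumption 1 with $c_m\ge1/T_0$ for all $m$. The last condition asks for at least one visit to each zone per rollout on average. Let $B_N(\alpha)$ be the supremum, over these instances, of the infimum rate of protocols meeting $\alpha c$.

**Corollary 8.** *Let $N\ge2$. If $\alpha\le\rho_N$, then $B_N(\alpha)=0$. If $\rho_N<\alpha<1$, then for all large $T_0$,*

$$\operatorname{tow}(T_0-C_1)\ \le\ B_N(\alpha)\ \le\ \operatorname{tow}(T_0+\log^*T_0+C_2),$$

*where $C_1$ depends only on $(N,M,\alpha)$, and $C_2$ only on $(M,\alpha)$.*

*Proof.* The first claim is Proposition 2. For the upper bound, use Theorem 6 with $\epsilon=(1-\alpha)/T_0$ and Fatou's lemma. For the lower bound, use Theorem 7 with $\epsilon=\alpha-\rho_N$ and $b=\operatorname{tow}(T_0-C)$. ∎

The thresholds in Theorem 7 satisfy the conditions $\max_mc_m<1$ and $\sum_mc_m\le N-1$ of Agorio et al. (2024). What the instance lacks is their assumption that an agent can stay in a zone.

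The same height governs value decomposition. Let $Q^\star(s,a)$ be the optimal expected covered weight when the first joint action is $a$.

**Corollary 9.** *There is an absolute constant $C_3$ such that, for every team, $Q^\star$ is uniformly within $\epsilon$ of a sum of at most $\operatorname{tow}(T_0+\log^*(MT_0/\epsilon)+C_3)$ products $\prod_nf_n(s_n,a_n)$. For $N=2$, $M=1$, $\epsilon=1/(32T_0)$ and large $T_0$, some instances require $\operatorname{tow}(T_0-C_3)$ products.*

## 6. Feasibility analysis

**Proof of Lemma 3.** An agent with $u_n=0$ has $X_n=\{0\}$ and stays silent, so we ignore it. Round every other $u_n$ up to a power of two. Then $u_n\le1$ and $\sum_nu_n\le W:=2R^2$.

*Step 1: a finite set of options.* Let $\Gamma$ be the set of report laws on $\Sigma$ whose entries are multiples of $R^{-15}$. Then $|\Gamma|\le(|\Sigma|+1)^{R^{15}}\le G$.

For $Y\subseteq\Sigma$ and a report law $y$, let $\psi_Y(y)\in[0,1]$ be the expected value of $h$ after one report with law $y$ is added to $Y$. For $u\in[0,1]$,

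$$\psi_Y(uy)=(1-u)h(Y)+u\,\psi_Y(y).\tag{6}$$

Given $x\in X_n$, draw $R^{15}$ independent outcomes, including silences, from the law $x/u_n$. Let $y\in\Gamma$ be their empirical law. By Hoeffding's inequality, $|\psi_Y(y)-\psi_Y(x/u_n)|>R^{-4}$ has probability at most $2e^{-2R^7}$ for each $Y$. There are at most $2^{2R^7}$ sets with $|Y|\le R^6$. Hence some $y\in\Gamma$ has error at most $R^{-4}$ for all of them. Fix such a $y$ as the *rounding* of $x$. The *menu* $\Gamma_n\subseteq\Gamma$ is the set of roundings of the elements of $X_n$.

Take any choices $x_n\in X_n$, with roundings $y_n$, and replace $x_n$ by $u_ny_n$ one agent at a time. At each stage, the set $Y$ sent by the other agents has expected size at most $W$. So $|Y|>R^6$ with probability at most $2R^{-4}$. By (6), the replacement changes $F_h$ by at most $3R^{-4}u_n$. Summing over agents,

$$|F_h(x_1,\dots,x_N)-F_h(u_1y_1,\dots,u_Ny_N)|\le6R^{-2}.\tag{7}$$

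*Step 2: the reports.* Let $\gamma=G^{-6}$. Call agent $n$ *large* if $u_n>\gamma$, and *small* otherwise. With probability $\min(1,u_n/\gamma)$, the agent sends the symbol

$$\big(\Gamma_n,\ \max(u_n,\gamma),\ \text{a uniform tag in }\{1,\dots,G^{14}\}\big).$$

There are at most $2^G(6\log G+1)G^{14}\le2^{2G}$ such symbols, and the sending probabilities are as claimed. The probability that two senders share a tag is at most $(W/\gamma)^2G^{-14}\le1/G$. If none do, $Z'$ lists all large agents and a sample of the small ones.

*Step 3: priority orders.* The sample may miss most of the menus held by small agents, so we restrict the instructions that they receive. For a total order $\prec$ on $\Gamma$, let $y_n^\prec$ be the first element of $\Gamma_n$, and put

$$\nu_\prec=\sum_{n\text{ small}}u_n\,y_n^\prec.$$

For a distribution $q$ on orders, let $\nu_q$ be the $q$-average of $\nu_\prec$. Then

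$$\text{for all choices }y_n\in\Gamma_n,\text{ there is }q\text{ with }\sum_{n\text{ small}}u_ny_n=\nu_q.\tag{8}$$

Indeed, given $\theta\in\mathbb R^\Sigma$, order $\Gamma$ by decreasing $\theta^\top y$. This gives $\theta^\top\nu_\prec\ge\theta^\top\sum_{n\text{ small}}u_ny_n$. So no hyperplane strictly separates the sum from the convex hull of the vectors $\nu_\prec$.

Estimate $\nu_\prec$ by $\hat\nu_\prec$, defined as $\gamma$ times the sum of the first elements of the menus in the small symbols of $Z'$. Define $\hat\nu_q$ by averaging.

Fix $\prec$ and $y\in\Gamma$, and consider the small agents with $y_n^\prec=y$. The number of them that send, multiplied by $\gamma$, is a sum of independent variables in $[0,\gamma]$. Its mean is the sum of their $u_n$, and its variance is at most $\gamma W$. By Bernstein's inequality, it deviates from its mean by more than $G^{-2}$ with probability at most $2e^{-G^2/(3W)}$. There are at most $G^{G+1}$ pairs $(\prec,y)$, and $2G^{G+1}e^{-G^2/(3W)}\le1/G$. Therefore, on an event $\mathcal E$ of probability at least $1-2/G$, the tags are distinct and

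$$\|\hat\nu_q-\nu_q\|_1\le|\Gamma|\,G^{-2}\le1/G\quad\text{for every }q.\tag{9}$$

*Step 4: the plan.* Let $y$ collect one menu element $y_n$ for each large agent, and let $\nu\in\mathbb R_+^\Sigma$. Let the large agents report with laws $u_ny_n$, and add an independent Poisson number, with mean $\nu_\sigma$, of copies of each symbol $\sigma$. Write $\Phi(y,\nu)$ for the expected value of $h$ on the resulting set. Coupling the Poisson variables gives

$$|\Phi(y,\nu)-\Phi(y,\nu')|\le\|\nu-\nu'\|_1.\tag{10}$$

Bernoulli and Poisson variables of mean $p$ can be coupled to differ with probability at most $p^2$. Hence, if the small agents use any laws $z_n$ of mass at most $u_n$,

$$\Big|F_h\big((u_ny_n)_{\text{large}},(z_n)_{\text{small}}\big)-\Phi\big(y,\textstyle\sum_nz_n\big)\Big|\le\displaystyle\sum_{n\text{ small}}u_n^2\le\gamma W.\tag{11}$$

For every $Z'\subseteq\Sigma'$, treat its symbols as distinct agents, set

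$$h'(Z')=\max_{y,q}\Phi(y,\hat\nu_q)\in[0,\bar h],$$

and fix a maximizer $(y^\star,q^\star)$. Under the second rule, a large agent takes the element that $y^\star$ assigns to its symbol. A small agent draws its own order from $q^\star$, with fresh coins, and takes the first element of its menu. Each agent picks an $\hat x_n\in X_n$ whose rounding is the element it took.

*Step 5: the error.* Condition on any outcome of the reports in $\mathcal E$, and put $\Delta=6R^{-2}+\gamma W+1/G$. For any choices $x_n\in X_n$, combining (7), (11), (8), (9) and (10) gives $F_h(x)\le h'(Z')+\Delta$.

For the other direction, note that the small agents draw their orders independently and that $F_h$ is affine in each argument. So the expected value of $F_h$ at the rounded choices equals its value at the mean laws. The mean laws of the small agents sum to $\nu_{q^\star}$. By (7), (11), (9) and (10), the conditional expectation of $F_h(\hat x)$ is at least $h'(Z')-\Delta$.

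Outside $\mathcal E$, both errors are at most one. Since $\Delta+2/G\le1/R$, we obtain (3). ∎

**Proof of Proposition 4.** Let $g_t(s)$ be the weight in $\mathcal J$ covered at time $t$ in state $s$, and put

$$\hat Q_t(s,a)=g_t(s)+\mathbb E[\hat V_{t+1}(S_{t+1})\mid s,a].$$

By independence of the transitions, the expectation equals $F_{h_{t+1}}$ at the elements of the sets $X_n$ selected by $a$. An agent that covers a target of $\mathcal J$ has $w_{tn}\ge1$, so it has $u_n=1$ and reports surely. Hence $\hat V_t(s)=g_t(s)+\mathbb E\,h'(Z')$. We claim that

$$\max_a\hat Q_t(s,a)-\frac{1+W_t}{R_{T_0}}\ \le\ \hat V_t(s)\ \le\ \mathbb E\,\hat Q_t(s,A_t)+\frac{1+W_t}{R_{T_0}},$$

where $A_t$ is the action of the core protocol. If $W_t\le R_{T_0}$, then $\sum_nu_n\le R_{t+1}^2$ and the claim follows from (3). Otherwise the error term exceeds one and the claim is trivial.

Telescope the left inequality along an optimal centralized policy, and the right one along the core protocol. In both cases $\mathbb EW_t\le W_0$ by (4), which gives the result. ∎

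**Proof of Proposition 5.** Let $q_j=1-\prod(1-p_{nj})$, where the product runs over the volunteers for $j$. Given the roles, $q_j$ is the probability that these volunteers cover $j$. It is also the probability that any given test bit of $j$ equals one.

First we bound the value of $W_0$ for the core. With $P_j=\sum_np_{nj}$,

$$\mathbb P(j\in\mathcal J)=\mathbb E[1-q_j^L]\le L\,\mathbb E[1-q_j]=L\prod_n\Big(1-\frac{p_{nj}}{LD}\Big)\le L\exp\Big(-\frac{P_j}{LD}\Big).$$

Since $W_0\le\sum_{j\in\mathcal J}P_j$ and $x\exp(-x)\le1$, we get $\mathbb EW_0\le L^2D^2$. The error in Proposition 4 thus has mean at most $1/(2L)$.

Next, a centralized controller of the core can simulate the volunteers and follow the optimal policy of the whole team. The simulated trajectory is independent of the roles. So each target covered in it is covered by a core agent with probability at least $1-1/L$. Therefore

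$$V^\star(s)-\frac1L\le\mathbb E\big[\omega(\mathcal J^c)+V^{\mathcal J}\big]\le\hat V(s)+\frac3{2L},$$

where $V^{\mathcal J}$ refers to the core.

Finally, target $j$ is dropped and then missed by its volunteers with probability $\mathbb E[q_j^L(1-q_j)]\le1/L$. Hence

$$U(s)\ge\mathbb E\big[\omega(\mathcal J^c)+U^{\mathcal J}\big]-\frac1L\ge\hat V(s)-\frac3{2L}.$$

The result follows from $3/L\le\epsilon$. ∎

**Proof of Theorem 6.** Condition on the history up to the first state of rollout $k$. By Proposition 5 and Assumption 1, the expected value of $(\lambda^k)^\top\hat r^k$ is at least $(\lambda^k)^\top c-\epsilon\|\lambda^k\|_1$. Lemma 1 gives feasibility.

Each step uses at most $M+LD+2^{R_0}\le2^{R_0^{18}}$ bits. Since $R_{t+1}\ge18$, we have $R_t^{18}\le2^{R_{t+1}^{18}}$. The number of bits is therefore at most $\operatorname{tow}(T_0+1+\log^*R_{T_0}^{18})$, and $R_{T_0}$ is bounded by a fixed polynomial in $MT_0/\epsilon$. ∎

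## 7. Communication lower bound

We now prove Theorem 7. Each agent starts with a long random secret, and can serve the zones only a fraction $1/N$ of the time. Its shifts are determined by a short label. The dynamics make it unlikely that two labels agree unless the agents knew each other's secrets at the first step.

Let $b_0$ be the least power of two that is at least $4N^2/\epsilon$, and let $b_{j+1}=2^{b_j/2}$. By induction, $b_{j+1}\ge2b_j$ and $b_j\ge4\operatorname{tow}(j+1)$. Put

$$\Omega=\{0,1\}^{2Nb_0},\qquad\Lambda=N^{|\Omega|},\qquad C=M\Lambda+1>b_0.$$

Given $b\ge C$, let $H$ be the least index with $b\le b_H$, so that $1\le H\le\log^*b$. We read a bit string $\ell$ as a polynomial with coefficients in $\mathbb F_2$, and write $\ell(z)$ for its value at an element $z$ of an extension field.

Every state records the agent's index and the step within the rollout. Actions of the wrong format are read as a fixed default. A rollout has three phases.

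1. **Guessing (step 0).** The state of agent $n$ holds a fresh uniform secret $\chi_n\in\{0,1\}^b$. Its action is an $N$-tuple of $b$-bit strings. The dynamics overwrite entry $n$ with $\chi_n$. The result is the agent's label $\ell_n^H$.

2. **Hashing (steps $1,\dots,H$).** For $j=H-1,\dots,0$ in turn, the state holds $\ell_n^{j+1}$ and a fresh uniform challenge $\xi_n^j\in\mathbb F_{2^{b_j}}$. The action is a tuple $(z_1,\dots,z_N)$ of elements of this field. The dynamics overwrite $z_n$ with $\xi_n^j$ and produce the $2Nb_j$-bit label
$$\ell_n^j=\big(z_i,\ \ell_n^{j+1}(z_i)\big)_{i=1,\dots,N}.$$

3. **Service.** The label $\ell_n^0\in\Omega$ is frozen, and actions have no effect. Each zone in turn receives $J=\lfloor(T_0-H-1)/(M\Lambda)\rfloor\ge1$ blocks of $\Lambda$ steps. The steps of a block are indexed by the maps $f:\Omega\to\{1,\dots,N\}$. At step $f$, agent $n$ is in the block's zone if and only if $f(\ell_n^0)=n$.

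At all other times the agent is in no zone, and after $T_0$ steps it restarts. Since $b_j<b$ for $j<H$, the states have the stated size.

A centralized policy can give every agent the true tuple of secrets and the true tuples of challenges. All labels then coincide, and exactly one agent is in the zone at every service step. So Assumption 1 holds with $c_m=J\Lambda/T_0$, and these thresholds satisfy the stated bounds.

The next lemma shows that a wrong guess can rarely be repaired later, whatever is communicated.

**Lemma 10.** *Under any policy, including a centralized one, and given any history with $\ell_n^H\ne\ell_i^H$, the probability that $\ell_n^0=\ell_i^0$ is at most $\epsilon/(2N)$.*

*Proof.* Suppose $\ell_n^{j+1}\ne\ell_i^{j+1}$ but $\ell_n^j=\ell_i^j$. Comparing the $n$th pairs of the new labels shows that $\ell_n^{j+1}(\xi_n^j)=\ell_i^{j+1}(\xi_n^j)$. These two distinct polynomials have degree less than $2Nb_{j+1}$, and they were fixed before $\xi_n^j$ was drawn. So the event has probability at most $2Nb_{j+1}/2^{b_j}=2N/b_{j+1}$. Summing over $j$ gives at most $2N/b_0\le\epsilon/(2N)$. ∎

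**Proof of Theorem 7.** Suppose that exactly $v$ agents share their final label with another agent. Choose a uniform step $f$ of a block. The other agents have distinct labels, so they are in the zone independently, each with probability $1/N$. Each of the $v$ agents is also there with probability $1/N$. Hence

$$\text{fraction of the block covered}\ \le\ \rho_N+v/N.\tag{12}$$

Let $\beta_{nk}$ be the probability that, in rollout $k$, some agent other than $n$ has $\chi_n$ as entry $n$ of its first action. If none does, then $\ell_n^H$ differs from all other initial labels. By Lemma 10, agent $n$ shares its final label with probability at most $\beta_{nk}+\epsilon/2$. Thus

$$\mathbb E\,\hat r_m^k\le c_m\Big(\rho_N+\frac\epsilon2+\frac1N\sum_n\beta_{nk}\Big).$$

Meeting $(\rho_N+\epsilon)c$ therefore requires

$$\liminf_{K\to\infty}\frac1{KN}\sum_{k<K}\sum_n\beta_{nk}\ge\frac\epsilon2.\tag{13}$$

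Fix $n$ and $K$. Let $\chi=(\chi_n^k)_{k<K}$ be the secrets of agent $n$ in the first $K$ rollouts, and let $Z$ be all signals in those rollouts. Let $\Xi$ consist of the seed, all challenges, and the secrets of the other agents. Then $\chi$ is independent of $\Xi$. By induction on time, $(\Xi,Z)$ determines the states and actions of every agent other than $n$.

Given $(\Xi,Z)$, describe $\chi_n^k$ by naming the first agent that guessed it, or by saying that none did and writing it out. This gives

$$\mathsf H(\chi_n^k\mid\Xi,Z)\le\log N+(1-\beta_{nk})b.$$

Consequently,

$$\mathsf H(Z\mid\zeta)\ \ge\ I(\chi;Z\mid\Xi)\ =\ Kb-\mathsf H(\chi\mid\Xi,Z)\ \ge\ \sum_{k<K}(\beta_{nk}b-\log N).$$

Average over $n$, divide by $KT_0$, and apply (13). ∎

**Remark.** If signals are delayed by one step, so that $Z_t$ does not depend on $S_t$, then $\beta_{nk}\le N2^{-b}$. For large $b$, (13) then fails at every rate. With delayed gossip, $\rho_N$ is exactly the best fraction that can be guaranteed, whatever the bandwidth.

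## 8. Conclusion

For independent agents that need not be able to hold their positions, local policies guarantee the fraction $1-(1-1/N)^N$ of centralized coverage. Guaranteeing more takes a tower of bits with one level per time step. At that height, OR gossip and state augmentation come arbitrarily close to centralized coverage for teams of any size. These are worst-case statements: the hard instances have large state and action sets, and Algorithm 1 is not meant for deployment. They show that a general improvement on multiplier coordination with short messages must rely on further structure in the dynamics. We have not treated coupled dynamics or the learning of the local kernels.

## Appendix

**Proof of Lemma 1.** The projection in (1) is nonexpansive and the increments are bounded. Expanding the square and using the hypothesis gives $\mathbb E\|\lambda^{k+1}\|^2\le\mathbb E\|\lambda^k\|^2+O(1)$. Hence $\mathbb E\|\lambda^k\|^2=O(k)$ and $\sum_i\mathbb E\|\lambda^{i^2}\|^2/i^4<\infty$. So $\lambda^k/k\to0$ almost surely along the squares, and bounded increments extend this to all $k$. Finally, (1) gives $\lambda^K\ge\eta\sum_{k<K}(c'-\hat r^k)$. Divide by $K$, and note that an incomplete rollout does not affect the limit. ∎

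**Proof of Proposition 2.** Concatenate the policies of Assumption 1 into a centralized policy $\pi$. Following Derman and Strauch (1966), let agent $n$ in state $s$ at time $t$ draw its action from the law of $A_{tn}$ given $S_{tn}=s$ under $\pi$. By induction, each $S_{tn}$ has the same law as under $\pi$, and the agents are now independent.

Let $y_n=\mathbb P(S_{tn}\in\mathcal S_m)$ and $v=\mathbb E_\pi r_m(S_t)$, so that $v\le\min(1,\sum_ny_n)$. The inequality of arithmetic and geometric means, followed by concavity in $v$, gives

$$1-\prod_n(1-y_n)\ge1-(1-v/N)^N\ge\rho_Nv.$$

This proves the first claim. With independent restarts, the local policies for the first rollout have expected coverage at least $\rho_Nc$ in any rollout, whatever the past. The maximizing local policies therefore satisfy the hypothesis of Lemma 1. ∎

**Proof of Corollary 9.** Apply Proposition 5 to steps $1,\dots,T_0-1$. Since $U\le V^\star$, the optimal value from step 1 is within $\epsilon$ of $\hat V$. This is the expectation of a function of the $B$ bits gossiped at that step.

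Fix a transcript $z\in\{0,1\}^B$. Let $d_{ni}$ be the contribution of agent $n$ to bit $i$ when the earlier bits agree with $z$. The indicator of this transcript is a product over $i$, with factor $\prod_n(1-d_{ni})$ if $z_i=0$ and $1-\prod_n(1-d_{ni})$ if $z_i=1$. Expanding, summing over $z$, and averaging over the private coins writes $\hat V$ as a sum of at most $3^B$ products over agents. Averaging over the first transition preserves this form, and the reward at step 0 adds $M+1$ products. The bound on $B$ in Theorem 6 gives the first claim.

For the second claim, take the instance of Section 7 with $N=2$, $M=1$, gap parameter $1/4$, and $b=\operatorname{tow}(T_0-C)$. Index the state-action pairs of each agent by the $4^b$ initial labels that they produce, keeping one pair per label. By Lemma 10 and (12), the resulting submatrix of $Q^\star$ has diagonal entries $c_1$ and other entries at most $7c_1/8$.

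Consider a matrix of rank $d$ whose entries are within $1/(32T_0)\le c_1/32$ of these. Its rows have sup norm at most $2c_1$ and pairwise distances at least $c_1/16$. Comparing volumes in its row space gives $4^b\le65^d$, so $d\ge b/4$. ∎
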